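# Sorting minimizes the ListFold loss: a proof by one adjacent swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-short portfolio depends on both ends of a ranked list. Zhang, Wu and Chen designed the ListFold loss for this setting. Their main theorem says that, among the arrangements of fixed scores whose top and bottom halves are split correctly, the descending one minimizes the exponential ListFold loss. We prove this with one adjacent swap and one factorization, without induction. The proof also shows that the minimizer is unique. In an appendix, which the short proof does not use, we remove the assumption on the two halves, answering a question left open by those authors.

## 1 Introduction

An investor who buys the best stocks in a list and sells the worst needs the list to be accurate at both ends. Listwise learn-to-rank methods such as ListMLE (Xia et al., 2008) build a ranking from the top downward. Zhang, Wu and Chen (2021) proposed ListFold, which builds it from the outside inward, one long-short pair at a time. With the exponential transformation, each step is a choice from the maxdiff model of Marley and Louviere (2005). Rankings formed by repeated best and worst choices are also studied by Marley and Pihlens (2012).

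A basic test of such a loss is whether it prefers the sorted arrangement of a fixed collection of scores. Theorem 3.2 of Zhang et al. establishes this for the exponential loss, provided the larger half of the scores already occupies the top half of the list. Their proof, the only earlier one we know, is an induction on the length of the list. It sorts the interior and then inserts each outer score at its proper rank. An insertion changes a whole chain of normalizing sums, and the logarithm of each resulting ratio is expanded and estimated.

This note makes two contributions. The first is a shorter proof of that theorem. We swap the innermost adjacent pair that is out of order. Only one term of the loss changes, and the change factors so that its sign can be read off. The final step, a count showing that low scores outnumber high ones, is the idea behind inequality (11) of Zhang et al. The induction, the insertion and the logarithmic expansions are no longer needed. The second contribution is that the conclusion holds over all permutations. Zhang et al. tested this numerically and proved one further case, but left the general statement open.

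Section 2 recalls the losses, Section 3 gives the proof, and Section 4 concludes. Appendix A treats arbitrary permutations.

## 2 Backgrounds

### 2.1 ListMLE

With the exponential transformation, the ListMLE loss of a list of scores $(x_1,\dots,x_m)$ is

$$
-\sum_i x_i+\sum_i\log\sum_{j\ge i}e^{x_j}.
$$

Swapping two neighbours changes just one of the inner sums, and that sum is increasing in each of its entries. So correcting any adjacent inversion lowers the loss. This argument is standard; see the discussion of order sensitivity in Xia et al. (2008), or Wu et al. (2026, Appendix D). We will adapt it to ListFold, whose normalizing sums are not monotone.

### 2.2 ListFold

Fix real scores $a_1\ge\dots\ge a_n\ge b_n\ge\dots\ge b_1$. Write an arrangement of them as

$$
\mathbf f=(f_1,\dots,f_n,f_{-n},\dots,f_{-1}),
$$

and let $\mathbf f^*=(a_1,\dots,a_n,b_n,\dots,b_1)$ be the descending one. Arrangements that differ only by exchanging equal scores are regarded as the same. We call $\mathbf f$ *split* if its top half is a permutation of the $a$'s and its bottom half is a permutation of the $b$'s. Equivalently, $f_i\ge f_{-j}$ for all $1\le i,j\le n$.

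For a positive transformation function $\psi$, the ListFold loss is

$$
\mathcal L(\mathbf f)=\sum_{i=1}^n\Bigl(-\log\psi(f_i-f_{-i})+\log\sum_{\substack{s\ne t\\ |s|,|t|\ge i}}\psi(f_s-f_t)\Bigr). \tag{1}
$$

The $i$-th inner sum runs over the scores still present at step $i$, namely the multiset

$$
B_i=\{f_i,\dots,f_n,f_{-n},\dots,f_{-i}\}.
$$

This is equation (4) of Zhang et al. Their Theorem 3.2 abbreviates the range of positions from $f_i$ to $f_{-i}$ as $-i\le s\ne t\le i$.

We write $\mathcal L^s$ for the loss with $\psi(x)=1/(1+e^{-x})$ and $\mathcal L^e$ for the loss with $\psi(x)=e^x$. For a multiset $S=\{x_1,\dots,x_m\}$, put $Z(S)=\sum_{s\ne t}e^{x_s-x_t}$, and let $S+x$ denote $S$ with one copy of $x$ added. Then

$$
\mathcal L^e(\mathbf f)=\sum_{i=1}^n(f_{-i}-f_i)+\sum_{i=1}^n\log Z(B_i). \tag{2}
$$

The loss is unchanged by adding a constant to all scores. It is also unchanged by *reflection*, which reverses the list and negates every score. Reflection exchanges the two halves and takes split lists to split lists.

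## 3 Theoretical Analysis

We keep the theorem numbers of Zhang et al. The sigmoid case is included for completeness and is not used later.

**Theorem 3.1.** *Every arrangement that minimizes $\mathcal L^s$ is split, and so has zero binary classification loss.*

*Proof.* Since $\psi(x)+\psi(-x)=1$, the inner sums in (1) are constants. Up to a constant, the loss is therefore $\sum_i\log(1+e^{f_{-i}-f_i})$. If $f_i<f_{-j}$, swapping them raises a top entry and lowers a bottom entry, which strictly decreases this sum. ∎

We now turn to the main theorem.

**Theorem 3.2.** *Among split arrangements, $\mathbf f^*$ is the unique minimizer of $\mathcal L^e$.*

*Proof.* There are finitely many arrangements, so it suffices to lower the loss of any split $\mathbf f\ne\mathbf f^*$ while keeping it split. By reflection, assume that the top half is not descending. Take the largest $i\in\{2,\dots,n\}$ with $f_{i-1}<f_i$, and swap $q=f_{i-1}$ with $p=f_i$.

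The list stays split, and the first sum in (2) is unchanged. Every block other than $B_i$ contains both swapped positions or neither. The block $B_i$ changes from $R+p$ to $R+q$, where $R$ consists of

- $n-i$ top entries, all at most $p$ by the choice of $i$;
- $n-i+1$ bottom entries, all at most $q$ because $\mathbf f$ is split.

From $Z(R+x)=Z(R)+\sum_{y\in R}(e^{x-y}+e^{y-x})$ we obtain

$$
Z(R+p)-Z(R+q)=(1-e^{q-p})\sum_{y\in R}\bigl(e^{p-y}-e^{y-q}\bigr). \tag{3}
$$

The summand is decreasing in $y$. It equals $c=e^{p-q}-1>0$ at $y=q$ and $-c$ at $y=p$. Hence the sum is at least $(n-i+1)c-(n-i)c=c>0$, and the swap strictly lowers the loss. ∎

**Remark 1.** The choice of the innermost inversion matters. In the split list $(0,1,3,0,0,0)$, swapping the first two entries has $R=\{3,0,0\}$. The sum in (3) is then $e^{-2}-e^3+2(e-1)<0$, so this swap raises the loss.

**Remark 2.** Identity (3) holds for every finite multiset $R$ and all real $p,q$. The last step of the proof shows that $Z(R+q)<Z(R+p)$ whenever $q<p$, all elements of $R$ are at most $p$, and more than half of them are at most $q$.

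## 4 Conclusion

Correcting an arbitrary inversion can increase the exponential ListFold loss. In a split list, however, correcting the innermost adjacent inversion of either half always decreases it, and this proves the theorem of Zhang, Wu and Chen. Appendix A uses the same identity to show that the descending order is the most probable of all rankings under the model.

Like the original theorem, these results concern rearrangements of fixed scores. We make no claim about minimizers of the expected loss under an arbitrary distribution of rankings, which is a separate question.

## Appendix A: Removing the split assumption

For arbitrary permutations we use the insertion scheme of Zhang et al. Their Appendix A handles an outer score whose proper place is just past the middle of the list. The following lemma handles every position.

For a multiset $S$ of even size, let $\Lambda(S)$ be the value of $\mathcal L^e$ at its descending arrangement.

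**Lemma A.1.** *Let $R$ be a multiset of $2m-1$ reals, let $p\ge\max R$, and let $q<p$. Then*

$$
\Lambda(R+q)-\Lambda(R+p)<p-q.
$$

*Proof.* List $R$ as $r_{1-m}\le\dots\le r_{m-1}$, and shift all scores so that $r_0=0$. Set $r_m=p$ and $r_{-m}=-\infty$. For $0\le k\le m$, let $R_k=\{r_j:|j|<k\}$ and let $q_k$ be the point of $[r_{-k},r_k]$ nearest to $q$.

For $1\le k\le m$, the middle $2k$ elements of $R+p$ are $R_k+r_k$, and those of $R+q$ are $R_k+q_k$. For any $x$, the number $0$ is a median of $R+x$. So the first sum in (2), at the descending arrangement of $R+x$, equals $-|x|-\sum_{y\in R}|y|$. Therefore

$$
\Lambda(R+q)-\Lambda(R+p)=p-|q|+\sum_{k=1}^m\log\rho_k,
\qquad
\rho_k=\frac{Z(R_k+q_k)}{Z(R_k+r_k)}. \tag{4}
$$

**Case 1: $q\ge0$.** Here $0\le q_k\le r_k$. All $2k-1$ elements of $R_k$ are at most $r_k$, and at least $k$ of them are at most $0$. Remark 2 gives $\rho_k\le1$. It also gives $\rho_m<1$, since $q_m=q<p=r_m$. The claim follows from (4).

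**Case 2: $q<0$.** By (4), we must show that $\prod_k\rho_k<e^{2|q|}$. Now $q_k=\max(q,r_{-k})$. For $0\le k\le m$ put

$$
u_k=e^{r_k},\qquad v_k=e^{-q_k},\qquad
U_k=\sum_{j=0}^k u_j,\qquad \mu_k=\frac1{k+1}\sum_{j=0}^k v_j .
$$

The sequences $u$ and $v$ are nondecreasing, with $v_0=1$, $v_m=e^{|q|}$, and $v_j\le e^{-r_{-j}}$ for $j<m$. It suffices to prove

$$
\rho_k\le(\mu_k/\mu_{k-1})^2\qquad(1\le k\le m), \tag{5}
$$

because the product then telescopes to give $\prod_k\rho_k\le\mu_m^2<v_m^2=e^{2|q|}$.

For $k=1$ we have $\mu_0=1$ and

$$
\rho_1=\frac{\cosh q_1}{\cosh r_1}\le\frac{v_1+1}{2}=\mu_1\le\mu_1^2.
$$

Let $k\ge2$. Apply (3), and replace $j$ by $-j$ in the subtracted terms:

$$
Z(R_k+q_k)-Z(R_k+r_k)
=(1-e^{q_k-r_k})\sum_{|j|<k}e^{r_j}\bigl(v_k-e^{r_k-r_j-r_{-j}}\bigr).
$$

Since $r_k\ge r_{|j|}$, we have $e^{r_k-r_j-r_{-j}}\ge e^{-r_{-|j|}}\ge v_{|j|}$. Thus the $j$-th summand is at most the nonnegative number $u_{|j|}(v_k-v_{|j|})$. The prefactor lies in $[0,1]$, so

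$$
\begin{aligned}
Z(R_k+q_k)-Z(R_k+r_k)
&\le2\sum_{j=0}^k u_j(v_k-v_j)\\
&\le2U_k(v_k-\mu_k)\\
&=2kU_k(\mu_k-\mu_{k-1}).
\end{aligned} \tag{6}
$$

The second step is Chebyshev's sum inequality $\sum_{j=0}^k u_jv_j\ge U_k\mu_k$, which follows by expanding $\sum_{i,j=0}^k(u_i-u_j)(v_i-v_j)\ge0$.

For the denominator of $\rho_k$, we have

$$
Z(R_k+r_k)\ge\sum_{i=0}^k\sum_{j=0}^{k-1}e^{r_i-r_{-j}}\ge kU_k\mu_{k-1}. \tag{7}
$$

Indeed, the terms of the double sum are distinct terms of $Z(R_k+r_k)$, except for the term $1$ at $i=j=0$. That one is covered by the unused term $e^{r_2-r_1}\ge1$.

With $t=\mu_k/\mu_{k-1}$, inequalities (6) and (7) give $\rho_k\le1+2(t-1)\le t^2$. This proves (5). ∎

**Theorem A.2.** *Among all arrangements of $2n$ real scores, the descending one is the unique minimizer of $\mathcal L^e$.*

*Proof.* We use induction on $n$. The case $n=1$ is immediate from (2). For $n\ge2$, let $\mathbf f$ be a minimizer. Then

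$$
\mathcal L^e(\mathbf f)=\log Z(B_1)+f_{-1}-f_1+\mathcal L^e(f_2,\dots,f_{-2}),
$$

and $Z(B_1)$ does not depend on the arrangement. By induction, the interior $(f_2,\dots,f_{-2})$ is descending.

Suppose that $q=f_1$ is smaller than $p=f_2$, and write $B_2=R+p$, so that $p\ge\max R$. Put $p$ first, then $R+q$ in descending order, and keep $f_{-1}$ last. The loss changes by

$$
q-p+\Lambda(R+q)-\Lambda(R+p),
$$

which is negative by Lemma A.1. This contradicts minimality, so $f_1\ge f_2$. By reflection, $f_{-2}\ge f_{-1}$. Hence $\mathbf f$ is descending. ∎
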